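\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\subjclass[2020]{60K35, 60J27, 60G15, 91A22}
\keywords{Garbage disposal game; Fermi function; social classes;
rarefaction fan; zeros of Gaussian processes}

\title[Class Formation in the Garbage Disposal Game]{Spontaneous Class Formation
in the Stochastic Garbage Disposal Game on Balanced Complete Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bU}{\mathbf U}
\newcommand{\bN}{\mathbf N}
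\newcommand{\bM}{\mathbf M}

\begin{document}

\begin{abstract}
Two communities of $n$ agents play the stochastic garbage disposal game against
each other on the complete bipartite graph $K_{n,n}$, with zero initial payoffs
and fixed parameters. We ask whether the long-run growth rates of the payoffs
fill a continuum, as they do on the complete graph, or cluster into classes. We
prove that they cluster. As $n\to\infty$, the set of normalized growth rates
converges in distribution to the set consisting of $\pm1$ and the zeros of a
Gaussian process on $(-1,1)$, and these zeros are isolated. For every
$\varepsilon>0$, a number of classes that does not grow with $n$ contains all but
a fraction $\varepsilon$ of the agents, with probability at least
$1-\varepsilon$. The class structure remains random in the limit, and so does the
growth constant of the payoff dispersion. Mean-field theory misses this behavior:
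it predicts uniformly spread payoffs, which we show to be correct for
$n^{-1}\ll t\ll n^{-1/2}$.
\end{abstract}

\maketitle

\section{Introduction}

When a victory makes further victories more likely, identical agents sort
themselves into a hierarchy. This mechanism goes back to Bonabeau, Theraulaz and
Deneubourg \cite{BTD}. For related models of well-mixed populations, Ben-Naim,
Redner and Vazquez \cite{BR,BVR} found that the distribution of scores obeys a
Burgers equation, whose rarefaction fan describes a continuum of social
standings. On networks, alternating patterns of winners and losers were reported
in \cite{WS}, and the linear stability of the egalitarian state was analyzed in
\cite{LiB}. Rador \cite{Rador} derived heuristically, for a closely related game,
a consistency condition that the final hierarchy on a graph must satisfy. That
condition lists the possible outcomes but does not say which of them are likely.

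Li \cite{Li} recently introduced a stochastic garbage disposal game of this type.
Neighbors compete under the Fermi rule, and the winner gains payoff and passes
garbage to the loser. It is shown there that the payoff dispersion grows at least
linearly, so that the extreme payoffs diverge. A variant with group contests
produces a single dominant agent on the complete graph \cite{LiG}. These results
do not describe how the bulk of the population is arranged.

The disposal interpretation suggests the following question. Suppose that there
are two communities of equal size, and that garbage may only be passed to the
other community. \emph{Does the population spread over a continuum of standings,
or does it break into a few large classes?} The graph is then $K_{n,n}$. When all
payoffs start at zero, the mean-field equation is the same as for the complete
graph, where the final growth rates are equally spaced. One therefore expects a
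continuum.

Our first aim is to show that this expectation is wrong and to identify what
happens instead. For zero initial payoffs and fixed parameters, almost all agents
end in classes of size proportional to $n$. Each class lies within one community,
and its members have exactly the same growth rate. As $n\to\infty$, the positions
of the classes converge in distribution to the zeros of a Gaussian process,
together with the two extreme rates. To our knowledge, neither this phenomenon
nor its limit law has been described before.

Our second aim is to explain why the mean-field prediction fails. A small
difference between the payoff distributions of the two communities is amplified
in proportion to the elapsed time. The fluctuations of order $n^{-1/2}$ created
by the first few contests of each agent thus decide the final outcome.

The idea that a pattern is selected by the sign of an amplified Gaussian
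fluctuation comes from the theory of phase separation; see De Masi, Pellegrinotti,
Presutti and Vares \cite{DPPV} and Hairer, L\^e and Rosati \cite{HLR}. In those
works the unstable state is constant and perturbations grow exponentially. Here
it is an expanding fan, the growth is only linear, and the selected pattern must
be shown to persist forever. We use comparison arguments along the rays of the
fan, a martingale central limit theorem, and a supermartingale bound that locks
the pattern in while it is still small.

For $K_{n,n}$ with zero initial payoffs and fixed parameters, we obtain:
\begin{itemize}
\item the limit law of the set of payoff growth rates and of their empirical
distribution, which is random and purely atomic;
\item a nondegenerate limit law for the growth constant of the payoff dispersion;
\item the validity of the uniform mean-field profile for
$n^{-1}\ll t\ll n^{-1/2}$.
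\end{itemize}

Section~2 recalls the game and Section~3 states the results. Section~4 contains
the proofs, and Section~5 discusses the garbage and some open problems.

\section{Model}

We recall the game of \cite{Li}. Each vertex $i$ of a finite graph carries a
payoff $P_i(t)$ and a nonnegative garbage load. The edges ring at the times of
independent Poisson processes of rate $1$. When $\{i,j\}$ rings, $i$ wins the
contest with probability
\[
\frac1{1+\exp\{-\beta(P_i-P_j)\}},
\]
and otherwise $j$ wins. The winner's payoff increases by $a$, the loser's payoff
decreases by $a$, and a fraction $\alpha$ of the winner's garbage goes to the
loser. The parameters $a,\beta>0$ and $\alpha\in(0,1]$ are fixed. The payoffs form
a Markov chain whose transitions do not involve the garbage. The \emph{payoff
dispersion} is $V_t=\sum_iP_i(t)^2$.

Our standing assumptions are that the graph is $K_{n,n}$, with sides $A$ and $B$,
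and that
\[
P_i(0)=0\qquad\text{for all }i.
\]
By Lemma~\ref{fix} below, the \emph{growth rates}
\[
\rho_i=\lim_{t\to\infty}\frac{P_i(t)}{ant}\in[-1,1]
\]
exist almost surely. A \emph{class} is a maximal set of agents with the same
growth rate. We study
\[
\cR_n=\{\rho_i:i\in A\cup B\},\qquad \mu_n=\frac1{2n}\sum_i\delta_{\rho_i}.
\]
The \emph{gaps} of a closed subset of $[-1,1]$ containing $\pm1$ are the
components $(u,v)$ of its complement in $[-1,1]$. We write $\Rightarrow$ for
convergence in distribution.

\section{Main Results}

All statements in this section are made under the standing assumptions. The first
one locates the classes. The process $w$ in it is defined by \eqref{cov}.

\begin{theorem}[Class formation]\label{main}
There is a continuous centered Gaussian process $w$ on $(-1,1)$, whose law depends
only on $a\beta$, with the following properties.
\begin{enumerate}
\item[(i)] For distinct $\xi_1,\dots,\xi_m$, the vector
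$(w(\xi_1),\dots,w(\xi_m))$ is nondegenerate. Almost surely, $w$ has finitely many
zeros in each compact subinterval and changes sign at each of them.
\item[(ii)] As $n\to\infty$, with respect to the Hausdorff metric,
\[
\cR_n\Rightarrow\cZ:=\{-1,1\}\cup\{\xi\in(-1,1):w(\xi)=0\}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Macroscopic classes]\label{classes}
As $n\to\infty$, with respect to the weak topology,
\[
\mu_n\Rightarrow\mu:=\frac14\sum_{\text{gaps }(u,v)\text{ of }\cZ}
(v-u)(\delta_u+\delta_v).
\]
For every $\varepsilon>0$ there is an $m$ such that, for all large $n$, the $m$
largest classes contain at least $2(1-\varepsilon)n$ agents with probability at
least $1-\varepsilon$. For every $m$, the measure $\mu$ has more than $m$ atoms
with positive probability.
\end{corollary}

\begin{corollary}[Random growth constant of the dispersion]\label{disp}
As $n\to\infty$,
\[
\lim_{t\to\infty}\frac{V_t}{a^2n^3t^2}\Rightarrow
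\frac23+\frac16\sum_{\text{gaps }(u,v)\text{ of }\cZ}(v-u)^3.
\]
The limit exceeds $2/3$ almost surely and is not almost surely constant.
\end{corollary}

Uniformly distributed rates would give the value $2/3$. The uniform distribution
does describe an earlier stage of the game.

\begin{theorem}[Uniform profile at early times]\label{early}
Suppose that $nt_n\to\infty$ and $\sqrt n\,t_n\to0$. Then the empirical
distribution of $P_i(t_n)/(ant_n)$, taken over either side, converges weakly in
probability to the uniform distribution on $[-1,1]$.
\end{theorem}

\section{Proofs of the Main Results}

We first describe the possible final hierarchies. We then analyze the mean-field
equation and its linearization, compare them with the finite system, and show
that the resulting sign pattern determines the classes.

Payoffs are measured in units of $a$ throughout, so they are integers. Put
$b=a\beta$ and $p(k)=1/(1+e^{-bk})$.

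\subsection{The Final Hierarchy}

Given an orientation of a graph, let $d_i$ be the outdegree of $i$ minus its
indegree. The condition in the following auxiliary lemma is the one proposed in
\cite{Rador}.

\begin{lemma}[Final orientation]\label{fix}
On any finite graph, from any integer payoffs, there is almost surely an
orientation such that, for every arc $i\to j$, we have $d_i>d_j$ and $i$ wins all
but finitely many contests against $j$. In particular, $P_i(t)/t\to d_i$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on the graph. For an integer $K\ge0$, call a
state $K$-compatible with an orientation if $P_i-P_j\ge-K$ on every arc $i\to j$.
From such a state, run an auxiliary process with the same clocks in which the tail
of each arc always wins. For an arc $e=(i\to j)$, the difference $D_e=P_i-P_j$ is
then a nonconstant random walk with steps in $\{-1,1,2\}$ and drift $d_i-d_j$.

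Choose an integer $K'=K'(K)\ge K$ so that, with probability at least $3/4$, no
$D_e$ with positive drift ever falls below $-K'$. Let $\tau$ be the first time
that any $D_e$ falls below $-K'$. The expected time that $D_e$ spends at
$y\ge-K'$ before $\tau$ is at most $C(y+K'+1)$. For nonzero drift this follows
from transience. For zero drift, the walk steps from $y$ to $y-1$ with probability
bounded below. By optional stopping, it then reaches $-K'-1$ before $[y,\infty)$
with probability at least $1/(y+K'+1)$.

Let $\Xi$ be the sum of $e^{-bD_e(t-)}$ over all contests $(e,t)$ with $t\le\tau$.
The preceding bound gives $\E\Xi\le C(K)$, so $\Xi\le4C(K)$ with probability at
least $3/4$. Given the clocks, the true process agrees with the auxiliary one
through time $\tau$ with probability $\prod p(D_e(t-))\ge e^{-\Xi}$. Hence, with
probability at least $e^{-4C(K)}/2$, the two processes agree through time $\tau$
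and one of the following occurs.
\begin{itemize}
\item $\tau=\infty$. Then, up to a null set, all drifts are positive, and the
conclusion holds.
\item At time $\tau$, an arc $i\to j$ with $d_i\le d_j$ has negative difference.
Reversing it increases $\sum_kd_k^2$ by $8+4(d_j-d_i)$, and the state is
$(K'+1)$-compatible with the new orientation.
\end{itemize}
Every state is $0$-compatible with some orientation, and $\sum_k d_k^2$ can
increase only a bounded number of times. By the strong Markov property, the
probability of the conclusion is bounded below uniformly in the initial state.
The conclusion is a shift-invariant event, so L\'evy's zero--one law shows that it
has probability one.
\end{proof}

On a complete graph the $d_i$ must be distinct, and hence equally spaced. On
$K_{n,n}$, call the final outdegree $k_i$ the \emph{score} of $i$, so that
$\rho_i=2k_i/n-1$. By Lemma~\ref{fix}, opponents have different scores, and
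\begin{equation}\label{score}
k_i=\#\{j\text{ on the other side}:k_j<k_i\}.
\end{equation}

\begin{lemma}[Sizes of the classes]\label{struct}
Let $k^0<\dots<k^m$ be the distinct scores. Then $k^0=0$, $k^m=n$, and consecutive
classes lie on opposite sides. For $l<m$, the side containing class $l$ has
exactly $k^{l+1}$ agents of score at most $k^l$. Moreover,
\begin{equation}\label{mun}
\mu_n=\frac14\sum_{\text{gaps }(u,v)\text{ of }\cR_n}(v-u)(\delta_u+\delta_v).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{score}, the extreme scores are $0$ and $n$, and two consecutive classes
on the same side would have equal scores. The count is \eqref{score} for a member
of class $l+1$. Hence class $l$ has $k^{l+1}-k^{l-1}$ members, where $k^{-1}=0$
and $k^{m+1}=n$. This is \eqref{mun}.
\end{proof}

\subsection{The Mean-Field Profile}

\emph{From now on we rescale time so that each edge rings at rate $1/n$.} Each
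agent then competes at rate $1$.

For functions on $\Z$, let $\|\cdot\|$ be the supremum norm and
$\nabla\phi(x)=\phi(x)-\phi(x-1)$. Values at noninteger points are obtained by
linear interpolation. For $0<\theta<1$, the \emph{cone $\theta$} is the region
$|x|\le\theta t$. Constants may depend on $b$ and on the cones involved, but not on
$n$, on the times $s,t$, or on the parameter $K$ used below. Time derivatives are
understood almost everywhere.

The function $\kappa=\nabla p$ is a probability vector with
$\kappa(k)\le Ce^{-b|k|}$. An agent at $x$ whose opponents have distribution
function $F$ wins at rate $(\kappa*F)(x)$. Define the Markov generator
\[
\cL[F]\phi(x)=-(\kappa*F)(x)\nabla\phi(x)
+\bigl(1-(\kappa*F)(x+1)\bigr)\nabla\phi(x+1).
\]
Let $F^A_t,F^B_t$ be the empirical distribution functions of the payoffs on the
two sides. Counting crossings between $x$ and $x+1$ shows that their drifts are
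$\cL[F^B]F^A$ and $\cL[F^A]F^B$. The mean-field equation is therefore
\[
\dot H=\cL[H]H,\qquad H_0=\mathbf 1_{[0,\infty)}.
\]
In terms of $h=\nabla H$ and $q=\kappa*H$, it reads
\begin{equation}\label{heq}
\dot h(x)=q(x-1)h(x-1)+(1-q(x+1))h(x+1)-h(x).
\end{equation}
This is a locally Lipschitz equation in $\ell^1$ that preserves probability
vectors, so it has a unique global solution. The vector $h_t$ is the law of a walk
from $0$ that jumps at rate $1$ and steps up with probability $q_t(x)\in(0,1)$. In
particular, $h_t>0$ for $t>0$.

Write $\cL=\cL[H_t]$ and $j=\kappa*h=\nabla q$, and define the positive operators
\begin{align*}
\cD\phi(x)&=j(x)\phi(x-1)+j(x+1)\phi(x),\\
\cK\phi(x)&=h(x)(\kappa*\phi)(x)+h(x+1)(\kappa*\phi)(x+1).
\end{align*}
Both have norm at most $2\|h_t\|$. Direct calculation gives
\begin{equation}\label{alg}
\nabla\cL=(\cL-\cD)\nabla,\qquad \dot h=(\cL-\cD)h,\qquad
(\cL[F]-\cL)H=\cK(H-F).
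\end{equation}

The function $m_t=\|h_t\|$ is Lipschitz. Where it is differentiable,
$\dot m_t=\dot h_t(x)$ for any maximizer $x$. At such a point, \eqref{heq} gives
\begin{equation}\label{maxh}
\dot m_t\le-\cD1(x)\,m_t\le-\kappa(0)m_t^2.
\end{equation}
Hence $\|h_t\|\le C/(1+t)$. To find the sharp constant, we need a gradient
estimate.

\begin{lemma}[Smoothing]\label{smooth}
Let $t\ge4$ and $L=t^{2/5}$, and suppose that $\dot\phi=\cL\phi+R$ on $[t-L,t]$.
Let $\Phi$ be the supremum of $|\phi_r(y)|+t|R_r(y)|$ over $r\in[t-L,t]$ and
$y\in\Z$. Let $\Phi_x$ be the same supremum restricted to $|y-x|\le\sqrt t$. Then
\[
|\nabla\phi_t(x)|\le Ct^{-1/5}\Phi_x+Ce^{-\sqrt t/2}\Phi.
\]
\end{lemma}

\begin{proof}
Let $Y$ be the walk from $0$ that steps left at rate $q_t(x)$ and right at rate
$1-q_t(x)$, and let $\cL^0$ be its generator. For $z\in\{x-1,x\}$, Duhamel's
formula gives
\[
\phi_t(z)=\E\phi_{t-L}(z+Y_L)
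+\int_0^L\E\bigl[((\cL-\cL^0)\phi+R)_{t-r}(z+Y_r)\bigr]\,dr.
\]
By a Poisson tail bound, the values of $\phi$ and $R$ at distance more than
$\sqrt t$ from $x$ contribute at most $Ce^{-\sqrt t/2}\Phi$.

Since $L\le t/2$ and $\|\nabla q\|+\|\dot q\|\le3\|h\|$, the rates of $\cL$ and
$\cL^0$ at $y$ differ by at most $C(|y-x|+L)/t$. The rest of the integral is thus
at most $CL^2\Phi_x/t$. Finally, $Y_L$ is a difference of independent Poisson
variables, one of which has mean at least $L/2$. The laws of $Y_L$ and $Y_L-1$ are
therefore within $CL^{-1/2}$ in total variation. Subtract the two formulas and use
$L^2/t=L^{-1/2}=t^{-1/5}$.
\end{proof}

\begin{lemma}[Rarefaction fan]\label{fan}
For $t\ge1$,
\[
\|\nabla h_t\|\le Ct^{-6/5},\qquad 2\|h_t\|\le\frac1t+Ct^{-6/5},\qquad
\max_{|x|\le t}\Bigl|H_t(x)-\frac{1+x/t}2\Bigr|\le Ct^{-1/5}.
\]
The last bound also holds with $q_t$ in place of $H_t$.
\end{lemma}

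\begin{proof}
The first bound is Lemma~\ref{smooth} with $\phi=h$ and $R=-\cD h$. It gives
$\cD1=2h+O(t^{-6/5})$. The walk with law $h_t$ makes a Poisson$(t)$ number of
steps, so $m_t\ge c/t$. Now \eqref{maxh} yields
$\frac d{dt}(1/m_t)\ge2-Ct^{-1/5}$, and the second bound follows.

By Chebyshev's inequality, $h_t$ has mass at most $t^{-3/5}$ on
$\{|x|>t+t^{4/5}\}$. Summing the second bound from the left bounds $H_t(x)$ from
above as claimed. Summing it from the right does the same for $1-H_t(x)$. Finally,
$\|q-H\|\le C\|h\|$.
\end{proof}

Consider Markov generators $\cG_t$ with bounded total rates, on $\Z$ or on two
copies of $\Z$. We say that they \emph{follow the rays with constant $\Gamma$} if
the following holds at every site with $|x|\le t$: the mean displacement per unit
time is within $\Gamma t^{-1/5}$ of $-x/t$, and the mean squared displacement per
unit time is at most $\Gamma$. If $\psi$ has bounded first and second derivatives,
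Taylor's formula then gives
\begin{equation}\label{ray}
|(\partial_t-\cG_t)\psi(x/t)|\le C_\psi\Gamma t^{-6/5},\qquad |x|\le t,\quad t\ge1.
\end{equation}
By Lemma~\ref{fan}, $\cL$ follows the rays.

\begin{lemma}[Comparison in a cone]\label{comp}
Let $\theta'<\theta$ and $s\ge1$. On a time interval starting at $s$, let $\cG_t$
follow the rays with constant $\Gamma$. Suppose that, in the cone $\theta$,
\[
\dot\phi_t(x)\le\cG_t\phi_t(x)+c_t(x)\phi_t(x)+r_t,\qquad c_t(x)\le\bar c_t,
\qquad r_t\ge0.
\]
Put $E_t=\exp\int_s^t\bar c_\tau\,d\tau$. Suppose also that
$\phi_t\le\eta_tE_t$ at all sites in the cone or one jump away from it, where
$\eta\ge0$ is smooth and nondecreasing. Then, in the cone $\theta'$,
\[
\phi_t(x)\le E_t\Bigl[\max_{|y|\le\theta s}\phi_s(y)^+
+\int_s^t\Bigl(C\Gamma\eta_\tau\tau^{-6/5}+\frac{r_\tau}{E_\tau}\Bigr)d\tau\Bigr].
\]
\end{lemma}

\begin{proof}
Take a smooth $\psi\ge0$ that equals $0$ on $[-\theta',\theta']$ and $1$ outside
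$(-\theta,\theta)$. Let $I_t$ be the expression in square brackets, with
$C=C_\psi$, and put $z=\phi/E-\eta\psi(x/t)-I$. By \eqref{ray}, $\dot z\le\cG z$
at all points of the cone $\theta$ where $z>0$. Also, $z\le0$ in the cone at time
$s$, at each site when it enters the cone, and at the outside sites one jump away.
Thus $\zeta_t=\max_{|x|\le\theta t}z_t(x)^+$ is at most a constant times
$\int_s^t\zeta_\tau\,d\tau$. Gr\"onwall's inequality gives $\zeta=0$.
\end{proof}

The next lemma allows us to treat a nonlocal term of order $1/t$ as if it were
multiplication by its total weight.

\begin{lemma}[Interior bound]\label{int}
Let $\theta'<\theta$, $\gamma\in[-3,0]$, $\delta\in(0,1/5]$ and $s\ge1$. Suppose
that, for $t\ge s$,
\[
\dot\phi=\cL\phi+\cJ\phi+R,\qquad\|\phi_t\|\le C_0t/s,
\]
where $\cJ\phi(x)=\sum_kJ_t(x,k)\phi(x-k)$ and $|J_t(x,k)|\le C_0e^{-b|k|}/t$.
Suppose that, in the cone $\theta$,
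\[
\cJ1\le\gamma/t+C_0t^{-1-\delta},\qquad|R|\le C_0t^{-1-\delta}(t/s)^\gamma.
\]
Then, in the cone $\theta'$ and for $t\ge4s$,
\[
|\phi|+t^{1/5}|\nabla\phi|\le C(t/s)^\gamma,
\]
where $C$ depends only on $b,C_0,\gamma,\delta,\theta,\theta'$.
\end{lemma}

\begin{proof}
Assume that $|\phi|\le C(t/s)^\lambda$ for $t\ge s$ in a cone contained in the cone
$\theta$, where $\gamma\le\lambda\le1$. This holds for $\lambda=1$. We shrink the
cone slightly at each step below. Sites outside the preceding cone then contribute
errors that are smaller than any power of $t$, and bounded $t$ is covered by the
global bound.

First, $|\cJ\phi+R|\le Ct^{-1}(t/s)^\lambda$. For $t\ge4s$, Lemma~\ref{smooth}
therefore gives
\begin{equation}\label{grad}
|\nabla\phi|\le Ct^{-1/5}(t/s)^\lambda,
\end{equation}
and consequently
\[
\dot\phi=\cL\phi+(\cJ1)\phi+O\bigl(t^{-1-\delta}(t/s)^\lambda\bigr).
\]
Apply Lemma~\ref{comp} to $\pm\phi$ from time $4s$, with
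$\bar c_t=\gamma/t+C_0t^{-1-\delta}$ and $\eta_t=C(t/s)^{\lambda-\gamma}$. Since
$E_t$ is comparable to $(t/s)^\gamma$,
\[
|\phi|\le C(t/s)^\gamma\Bigl(1+\int_s^t\tau^{-1-\delta}(\tau/s)^{\lambda-\gamma}
d\tau\Bigr)\le C(t/s)^{\max\{\gamma,\lambda-\delta/2\}}.
\]
This bound is trivial for $t\le4s$. After a bounded number of repetitions we reach
$\lambda=\gamma$, and \eqref{grad} completes the proof.
\end{proof}

\begin{lemma}[Density inside the fan]\label{dens}
For every $\theta<1$ there is a $\delta>0$ such that, in the cone $\theta$ and for
$t\ge1$,
\[
|2th_t-1|\le Ct^{-\delta},\qquad|\nabla h_t|\le Ct^{-3}.
\]
\end{lemma}

\begin{proof}
The operator $\cL'=\cL-\cD+\cD1$ generates a walk with left rate $q(x-1)$ and
right rate $1-q(x+1)$. It follows the rays, and $\dot h\ge\cL'h-2\|h\|h$. Hence
\[
\phi_t=1-\frac{h_t\exp(2\int_s^t\|h_\tau\|\,d\tau)}{\min_{|y|\le s}h_s(y)}
\]
satisfies $\dot\phi\le\cL'\phi$ and $\phi\le1$, and $\phi_s\le0$ on $[-s,s]$. In
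any given cone, Lemma~\ref{comp} yields $\phi\le Cs^{-1/5}\le1/2$ if $s$ is fixed
large enough. By Lemma~\ref{fan} and the positivity of $h$, each cone therefore has
a constant $c>0$ such that $2th\ge c$ there for $t\ge1$.

Next, $\cD h=2h^2+O(t^{-11/5})$, so $z=1-2th$ satisfies
\[
\dot z=\cL z-2hz+O(t^{-6/5}).
\]
Lemma~\ref{int}, with $s=1$, $\gamma=-\min\{c,1/10\}$ and $\delta=1/10$, proves the
first claim in every cone.

Finally, by \eqref{alg}, $g=\nabla h$ satisfies $\dot g=\cL g+\cJ g$, where
\[
\cJ g(x)=-2\cD g(x)-h(x-2)(\kappa*g)(x)-h(x-1)(\kappa*g)(x+1).
\]
In each cone, $\cJ1=-6h+O(t^{-6/5})=-3/t+O(t^{-1-\delta})$. Lemma~\ref{int} with
$s=1$ and $\gamma=-3$ proves the second claim.
\end{proof}

\subsection{The Unstable Mode}

Let $S^\pm_{s,t}$ be the solution operators of $\dot\phi=(\cL\pm\cK)\phi$. The plus
sign governs the difference between the two sides, and the minus sign governs
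their common perturbation. Both operators are given by kernels with summable rows.
Since $\cL$ is a Markov generator, Lemma~\ref{fan} gives
\begin{equation}\label{norm}
\|S^\pm_{s,t}\|\le\exp\Bigl(2\int_s^t\|h_\tau\|\,d\tau\Bigr)\le C\,\frac{1+t}{1+s}.
\end{equation}

\begin{lemma}[Limiting profile]\label{prof}
There are vectors $\Lambda_s^\xi\in\ell^1$, for $s\ge0$ and $\xi\in(-1,1)$, with the
following properties. For each $\theta<1$ there is a $\delta>0$ such that, for
$\|\varphi\|\le1$, $t\ge\max\{s,1\}$, $|x|\le\theta t$ and $|\xi|,|\xi'|\le\theta$,
\begin{gather}
|\nabla S^+_{s,t}\varphi(x)|+|S^-_{s,t}\varphi(x)|\le C,\label{p1}\\
\bigl|t^{-1}S^+_{s,t}\varphi(\xi t)-\langle\Lambda_s^\xi,\varphi\rangle\bigr|
\le Ct^{-\delta},\label{p2}\\
\|\Lambda_s^\xi\|_1\le\frac C{1+s},\qquad
\|\Lambda_s^\xi-\Lambda_s^{\xi'}\|_1\le\frac{C|\xi-\xi'|}{(1+s)^{1/5}}.\label{p3}
\end{gather}
For distinct $\xi_1,\dots,\xi_m$, the vectors $\Lambda_s^{\xi_l}$ are linearly
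independent for all large $s$.
\end{lemma}

\begin{proof}
Put $\bar s=1+s$. For $t\le16\bar s$, the bounds \eqref{p1} and \eqref{p2} follow
from \eqref{norm} and \eqref{p3}, so we need only prove them for larger $t$. The
bound on $S^-$ is Lemma~\ref{int} with $\cJ=-\cK$ and $\gamma=0$.

Let $\phi_t=S^+_{s,t}\varphi$ and $g=\bar s^{1/5}\nabla\phi$. By
Lemma~\ref{smooth} and \eqref{norm}, $\|g_t\|\le Ct/\bar s$ for $t\ge4\bar s$. By
\eqref{alg},
\[
\dot g=\cL g+(\cK-\cD)g+R,\qquad
|R(x)|\le\bar s^{1/5}\bigl(|\nabla h(x)|+|\nabla h(x+1)|\bigr)\|\phi\|.
\]
Here $(\cK-\cD)1=O(t^{-6/5})$, and $R=O(t^{-2})$ in every cone by
Lemma~\ref{dens}. Lemma~\ref{int} with $\gamma=0$ shows that, in every cone and
for $t\ge16\bar s$,
\begin{equation}\label{p4}
|\nabla\phi|\le C\bar s^{-1/5},\qquad|\nabla\nabla\phi|\le Ct^{-1/5}.
\end{equation}
This proves \eqref{p1}.

Let $x=\lceil\xi t\rceil$. By \eqref{p4} and Lemmas~\ref{fan} and~\ref{dens},
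\[
\cL\phi(\xi t)=-\xi\nabla\phi(x)+O(t^{-1/5}),\qquad
\cK\phi(\xi t)=\phi(\xi t)/t+O(t^{-\delta}),
\]
where we may take $\delta\le1/5$. Therefore
\[
\frac d{dt}\frac{\phi_t(\xi t)}t
=\frac1t\Bigl(\dot\phi_t(\xi t)+\xi\nabla\phi_t(x)-\frac{\phi_t(\xi t)}t\Bigr)
=O(t^{-1-\delta}),
\]
uniformly over $\|\varphi\|\le1$. Thus the rows $t^{-1}S^+_{s,t}(\xi t,\cdot)$
converge in $\ell^1$ to a limit $\Lambda_s^\xi$, and \eqref{p2} holds. The bounds
\eqref{p3} follow from \eqref{norm} and \eqref{p4}.

For the last claim, let $\psi$ be smooth with compact support in $(-1,1)$, and put
$\varphi_t(x)=t\psi(x/t)$. By \eqref{ray} and Lemma~\ref{dens},
$\|\dot\varphi-(\cL+\cK)\varphi\|\le C_\psi t^{-\delta}$. Duhamel's formula and
\eqref{norm} give $\|S^+_{s,t}\varphi_s-\varphi_t\|\le C_\psi ts^{-\delta}$. Hence
$\langle\Lambda_s^\xi,\varphi_s\rangle\to\psi(\xi)$ as $s\to\infty$. Apply this to
functions $\psi_1,\dots,\psi_m$ with $\psi_k(\xi_l)=\mathbf 1_{k=l}$.
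\end{proof}

By construction,
\begin{equation}\label{flow}
\langle\Lambda_r^\xi,\varphi\rangle
=\langle\Lambda_s^\xi,S^+_{r,s}\varphi\rangle,\qquad r\le s,
\end{equation}
so $\Lambda_r^\xi$ is continuous in $r$. For $\ell\in\ell^1$, put
\[
Q_r(\ell)=\frac12\sum_{x,y}h_r(x)h_r(y)p(x-y)\bigl(\ell(x)+\ell(y-1)\bigr)^2
\le2\|h_r\|\,\|\ell\|_1^2,
\]
and let $Q_r(\cdot,\cdot)$ be the associated bilinear form. We define $w$ as the
centered Gaussian process with
\begin{equation}\label{cov}
\E\,w(\xi)w(\xi')=\int_0^\infty Q_r(\Lambda_r^\xi,\Lambda_r^{\xi'})\,dr.
\end{equation}
The integral converges by \eqref{p3}.

\begin{proof}[\bf Proof of Theorem~\ref{main}(i)]
By \eqref{p3}, on each compact subinterval,
\begin{equation}\label{incr}
\E|w(\xi)-w(\xi')|^2\le C|\xi-\xi'|^2\int_0^\infty(1+r)^{-7/5}dr.
\end{equation}
So $w$ has a continuous version. Monotone convergence along dyadic partitions
shows that its variation on compact subintervals has finite mean.

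For $r>0$, the terms with $y=x+1$ show that $Q_r(\ell)>0$ whenever $\ell\ne0$.
Together with the last claim of Lemma~\ref{prof}, this proves nondegeneracy.

Fix $\xi_0$, and put $\zeta=w(\xi_0)$ and $g(\xi)=\E[w(\xi)\zeta]/\E\zeta^2$. The
function $g$ is Lipschitz and positive on a compact interval $J$ around $\xi_0$. On
$J$, the process $v=w/g-\zeta$ is continuous, of bounded variation, and independent
of $\zeta$. Banach's indicatrix theorem \cite{Banach} states that the number of
solutions of $v=y$, integrated over $y$, equals the variation of $v$. So almost
every level is attained finitely often. Moreover, only countably many levels are
local extreme values of $v$. The zeros of $w$ in $J$ are the solutions of
$v=-\zeta$, and $\zeta$ has a density. Hence they are almost surely finite in
number, and $w$ changes sign at those in the interior of $J$. Countably many such
interiors cover $(-1,1)$.
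\end{proof}

\subsection{Fluctuations of the Finite System}

Let $\bU=(U^A,U^B)=(F^A-H,\,H-F^B)$, viewed as a function on two copies of $\Z$. By
\eqref{alg}, it satisfies the exact equation
\[
d\bU=\cA_t\bU\,dt+d\bM,\qquad
\cA_t(u,v)=\bigl(\cL[F^B_t]u+\cK v,\ \cL[F^A_t]v+\cK u\bigr),
\]
where $\bM=(M^A,M^B)$ is a martingale at each site. The random operator $\cA_t$ is
a Markov generator on two copies of $\Z$ plus multiplication by $\cK1$. Its
solution operators therefore obey \eqref{norm} along every path.

For $K\ge1$, define
\begin{gather*}
\sigma=\inf\{t:\|\bU_t\|>K(1+t)/\sqrt n\},\qquad
\bN_t=e^{-t}\int_0^{t\wedge\sigma}e^r\,d\bM_r,\\
\nu_k=\sqrt n\sup_{k\le t\le k+1}\|\bN_t\|,\qquad
\Sigma(s,T)=\sum_{k\in\Z,\ s\le k\le T}\frac{\nu_k}{1+k}.
\end{gather*}
Up to and including time $\sigma$, the process $\bU-\bN$ has no jumps, and
\begin{equation}\label{ode}
\frac d{dt}(\bU-\bN)=\cA_t(\bU-\bN)+(\cA_t+1)\bN.
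\end{equation}

\begin{lemma}[A priori bounds]\label{apr}
For $0\le s\le T$,
\[
\E\Sigma(s,T)\le C(1+s)^{-1/4}+C\Bigl(\frac{K(1+T)}{\sqrt n}\Bigr)^{1/4}.
\]
Moreover, $\mathbb P(\sigma<\infty)\le CK^{-3/4}$.
\end{lemma}

\begin{proof}
Let $f=\nabla F^A$ and $\lambda_r(x)=f_r(x)+f_r(x+1)$. The martingale $M^A(x)$ has
jumps of size $1/n$ at rate at most $n\lambda_r(x)$. Apply Burkholder's inequality
$\E\sup|Y|^4\le C\E\langle Y\rangle^2+C\E\sum|\Delta Y|^4$ to
$Y_t=e^tN_t^A(x)$, followed by the Cauchy--Schwarz inequality. This gives
\[
\E\sup_{k\le t\le k+1}|N^A_t(x)|^4\le C\,\E\int_0^{(k+1)\wedge\sigma}
e^{-2(k-r)}\Bigl(\frac{\lambda_r(x)^2}{n^2}+\frac{\lambda_r(x)}{n^3}\Bigr)dr.
\]
We have $\sum_x\lambda_r(x)=2$ and $\sum_x\lambda_r(x)^2\le4\|f_r\|$. For
$r<\sigma$,
\[
\frac1n\le\|f_r\|\le\frac C{1+r}+\frac{2K(1+r)}{\sqrt n}.
\]
The same bounds hold on side $B$. Summing over all sites gives
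$\E\nu_k^4\le C/(1+k)+CK(1+k)/\sqrt n$, and the first claim follows.

By \eqref{ode} and \eqref{norm}, $\sqrt n\|\bU_t\|\le C(1+t)\Sigma(0,t)$ for
$t\le\sigma$. Suppose that $\sigma<\infty$. Since $\|\bU\|\le1$, we have
$\sigma\le\sqrt n$, and so $K\le C\Sigma(0,\sqrt n)$. The mean of the right-hand
side is at most $CK^{1/4}$, so Markov's inequality proves the second claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{early}]
The time $t_n$ corresponds to the rescaled time $t=nt_n$, and $1\ll t\ll\sqrt n$.
By Lemma~\ref{apr}, $\|\bU_t\|\to0$ in probability. The claim follows from
Lemma~\ref{fan}.
\end{proof}

From now on, put $T=n^{2/5}$. At this time the perturbation is still small, but we
will see that it is already too large to be undone.

\begin{lemma}[Gaussian profile]\label{clt}
As $n\to\infty$, for locally uniform convergence in $\xi\in(-1,1)$,
\[
\frac{\sqrt n}T\bigl(U^A_T(\xi T),U^B_T(\xi T)\bigr)\Rightarrow(w(\xi),w(\xi)).
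\]
\end{lemma}

\begin{proof}
Let $W^\pm=(U^A\pm U^B)/2$. Fix an integer $s\ge1$, and put
$w_n^s(\xi)=\sqrt n\langle\Lambda_s^\xi,W_s^+\rangle$.

\emph{Step 1: the noise before time $s$.} With $M=(M^A+M^B)/2$,
\[
dW^+=(\cL+\cK)W^+dt+R\,dt+dM,\qquad\|R\|\le4\|\bU\|^2.
\]
By Duhamel's formula, \eqref{flow} and Lemma~\ref{apr},
\[
w_n^s(\xi)-\sqrt n\int_0^s\langle\Lambda_r^\xi,dM_r\rangle\longrightarrow0
\quad\text{in probability}.
\]
When an agent at $x$ defeats an agent at $y$, the function $W^+=(F^A-F^B)/2$ jumps
by $\pm(\mathbf 1_{\{x\}}+\mathbf 1_{\{y-1\}})/(2n)$. So, for $\ell\in\ell^1$, the
predictable variation of $\sqrt n\langle\ell,M\rangle$ grows at rate
\[
\frac14\sum_{x,y}\bigl(f^A(x)f^B(y)+f^B(x)f^A(y)\bigr)p(x-y)
\bigl(\ell(x)+\ell(y-1)\bigr)^2,
\]
where $f^A=\nabla F^A$ and $f^B=\nabla F^B$. By Lemma~\ref{apr} and Scheff\'e's
lemma, $f_r^A$ and $f_r^B$ tend to $h_r$ in $\ell^1$, in probability. This rate is
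therefore bounded by $2\|\ell\|^2$ and tends to $Q_r(\ell)$ in probability.

We now use the martingale central limit theorem \cite[Theorem 7.1.4]{EK}: vector
martingales with uniformly vanishing jumps, whose predictable covariations tend in
probability to a continuous deterministic limit, converge to the centered Gaussian
martingale with that covariance. It shows that the finite-dimensional distributions
of $w_n^s$ tend to those of the Gaussian process $w^s$ obtained by restricting the
integral \eqref{cov} to $[0,s]$. On compact subintervals, $w_n^s$ has Lipschitz
constant at most $C\sqrt n\|\bU_s\|$, which is tight. Hence $w_n^s\Rightarrow w^s$.
Also, $w^s\Rightarrow w$ as $s\to\infty$, because the covariances converge and
\eqref{incr} holds uniformly in $s$.

\emph{Step 2: the evolution after time $s$.} Work on the event
$\{\sigma=\infty,\ \Sigma(s,T)\le1\}$. Let $\cA^0_t$ be the operator $\cA_t$ with
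$F^A$ and $F^B$ replaced by $H$. The solution of the linear equation generated by
$\cA^0$ that equals $\bU_s$ at time $s$ is
\[
\bU^0_t=\bigl(S^+_{s,t}W^+_s+S^-_{s,t}W^-_s,\ S^+_{s,t}W^+_s-S^-_{s,t}W^-_s\bigr).
\]
By \eqref{norm}, $\sqrt n\|\bU^0_t\|\le CKt$. By Lemma~\ref{prof},
$\sqrt n|\nabla\bU^0_t|\le CKs$ in any cone. The same lemma shows that both
components of $\sqrt n\,\bU_T^0(\xi T)/T$ equal $w_n^s(\xi)+O(KsT^{-\delta})$,
locally uniformly in $\xi$.

Put $\mathbf e=\sqrt n(\bU-\bN-\bU^0)$. Then $\|\mathbf e_s\|\le\nu_s$, and
$\|\mathbf e_t\|\le CKt$ on $[s,T]$. By \eqref{ode},
\[
\dot{\mathbf e}=\cA_t\mathbf e+\sqrt n(\cA_t+1)\bN+\sqrt n(\cA_t-\cA^0_t)\bU^0.
\]
The rates of $\cA_t$ and $\cA_t^0$ differ by at most $\|\bU_t\|\le2Kt/\sqrt n$. In
any cone, the last two terms are thus bounded by
\[
r_t=C\sqrt n\|\bN_t\|+CK^2st/\sqrt n.
\]
For $t\le T$ we have $t/\sqrt n\le t^{-1/4}$, so the generator $\cA_t-\cK1$ follows
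the rays with constant $CK$. Apply Lemma~\ref{comp} pathwise to $\pm\mathbf e$, with
$c_t(x)=\cK1(x)$, $\bar c_t=1/t+Ct^{-6/5}$ and $\eta_t=CKs$. Since $E_t$ is
comparable to $t/s$, we obtain, in any cone,
\[
\frac{|\mathbf e_T|+\sqrt n\|\bN_T\|}T
\le C\Bigl(\Sigma(s,T)+K^2s^{-1/5}+\frac{K^2sT}{\sqrt n}\Bigr).
\]

Let $n\to\infty$, then $s\to\infty$, and then $K\to\infty$. By Lemma~\ref{apr}, for
every $\theta<1$ and $\varepsilon>0$,
\[
\lim_{s\to\infty}\limsup_{n\to\infty}\mathbb P\Bigl(\sup_{|\xi|\le\theta}
\Bigl|\frac{\sqrt n}TU^A_T(\xi T)-w_n^s(\xi)\Bigr|>\varepsilon\Bigr)=0,
\]
and the same holds for $U^B$. Together with Step 1, this proves the lemma.
\end{proof}

\subsection{Formation of the Classes}

Put $\Delta=\lfloor n^{1/4}\rfloor$ and $\epsilon=n^{-1/8}$. Call
$k\in\{1,\dots,n-1\}$ \emph{$A$-marked} if there is an integer $x$ with
\[
F^A_T(x-\Delta)\ge k/n+\epsilon,\qquad F^B_T(x+\Delta)\le k/n-\epsilon.
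\]
Define \emph{$B$-marked} integers by exchanging the sides.

\begin{lemma}[Locking]\label{lock}
With probability tending to one, every $A$-marked integer lies strictly between two
consecutive scores, the lower of which belongs to a class in $A$. The same holds
with $B$ in place of $A$.
\end{lemma}

\begin{proof}
Condition on the state at time $T$. Let $k$ be $A$-marked, choose $x$ as in the
definition, and put $u=k/n$. Define
\[
A_0=\{i\in A:P_i(T)\le x-\Delta\},\qquad B_0=\{j\in B:P_j(T)>x+\Delta\}.
\]
Then $|A_0|\ge(u+\epsilon)n$ and $n-|B_0|\le(u-\epsilon)n$. Consider the line
$y(t)=x+(2u-1)(t-T)$. Let $\tau$ be the first time after $T$ at which a member of
$A_0$ rises above $y-\Delta/2$ or a member of $B_0$ falls below $y+\Delta/2$.

For large $n$, before $\tau$, each $i\in A_0$ wins at rate at most
$u-\epsilon+e^{-b\Delta}\le u-\epsilon/2$. So $P_i-y$ has drift at most $-\epsilon$.
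Since $e^{\pm\epsilon}\le1\pm\epsilon+\epsilon^2$, the process
$e^{\epsilon(P_i-y)}$ stopped at $\tau$ is a supermartingale. Similarly, each
$j\in B_0$ wins at rate at least $u+\epsilon/2$, and $e^{\epsilon(y-P_j)}$ stopped
at $\tau$ is a supermartingale. The maximal inequality gives
\[
\mathbb P(\tau<\infty)\le2ne^{-\epsilon\Delta/2}.
\]
Since $\epsilon\Delta\sim n^{1/8}$, with probability tending to one we have
$\tau=\infty$ for all marked $k$ simultaneously.

If $\tau=\infty$, every member of $B_0$ stays above every member of $A_0$. As
opponents have different scores, $k_j>k_i$ for all $i\in A_0$ and $j\in B_0$. By
\eqref{score},
\[
k_i\le n-|B_0|<k<|A_0|\le k_j.
\]
So more than $k$ members of $A$ have score below $k$, and fewer than $k$ members of
$B$ do. By \eqref{score} again, no agent has score $k$. Thus $k^l<k<k^{l+1}$ for
some $l$. By Lemma~\ref{struct}, the side containing class $l$ has $k^{l+1}>k$
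agents of score below $k$, so it is $A$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{main}(ii)]
Apply Skorokhod's representation theorem to the profiles in Lemma~\ref{clt} together
with the indicator of the event in Lemma~\ref{lock}. We may then couple the games for
different $n$ so that, almost surely, the profiles converge and that event holds for
all large $n$. We show that $\cR_n\to\cZ$ almost surely in this coupling.

Let $J\subset(-1,1)$ be a nondegenerate compact interval on which $w>0$. There is a
$c>0$ such that, for large $n$ and all $x$ with $x/T$ in a fixed neighborhood of $J$,
\[
F^A_T(x)\ge H_T(x)+cn^{-1/10},\qquad F^B_T(x)\le H_T(x)-cn^{-1/10}.
\]
Let $2k/n-1\in J$, and choose $x$ with $|H_T(x)-k/n|\le\|h_T\|$. By Lemma~\ref{fan},
uniformly in such $k$,
\[
\frac{x\pm\Delta}T=\frac{2k}n-1+o(1),\qquad
H_T(x\pm\Delta)=\frac kn+O(n^{-3/20}).
\]
Both $n^{-3/20}$ and $\epsilon$ are $o(n^{-1/10})$, so $k$ is $A$-marked. By
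Lemma~\ref{lock}, $J$ eventually lies in a gap of $\cR_n$ whose lower endpoint
belongs to a class in $A$. If instead $w<0$ on $J$, the same holds with $B$.

It follows that $\cR_n$ is eventually contained in any given neighborhood of $\cZ$.
Conversely, $\pm1\in\cR_n$. If $w(\xi)=0$, then by part (i) there are intervals on
the two sides of $\xi$, arbitrarily close to it, on which $w$ has opposite signs.
They eventually lie in different gaps of $\cR_n$, since the lower endpoints of their
gaps belong to different sides. So $\cR_n$ has a point between them. As $\cZ$ is
compact, Hausdorff convergence follows.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{classes}]
We keep the coupling. For $\xi\notin\cR_n$, let $(u_n(\xi),v_n(\xi))$ be the gap of
$\cR_n$ containing $\xi$. By \eqref{mun},
\[
\mu_n=\frac14\int_{-1}^1\bigl(\delta_{u_n(\xi)}+\delta_{v_n(\xi)}\bigr)\,d\xi.
\]
For $\xi\notin\cZ$, these endpoints tend to those of the gap of $\cZ$ containing
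$\xi$. Since $\cZ$ is countable, dominated convergence gives $\mu_n\to\mu$.

Choose $m'$ so that the $m'$ longest gaps of $\cZ$ (or all its gaps, if there are
fewer) have total length greater than $2(1-\varepsilon)$ with probability greater
than $1-\varepsilon$. On this event, the corresponding gaps of $\cR_n$ eventually
have the same property. By \eqref{mun}, the at most $2m'$ classes at their endpoints
then have $\mu_n$-mass at least $1-\varepsilon$.

Finally, by Theorem~\ref{main}(i), $w$ has alternating signs on any prescribed finite
set with positive probability. Each zero of $w$ is an atom of $\mu$, which proves the
last claim.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{disp}]
In the original units, $V_t/(a^2n^3t^2)\to2\int\xi^2\,d\mu_n$ as $t\to\infty$. Apply
Corollary~\ref{classes} and the identity
\[
\frac{(v-u)(u^2+v^2)}2=\int_u^v\xi^2\,d\xi+\frac{(v-u)^3}6.
\]
The sum of the cubes of the gap lengths is positive. It is arbitrarily small with
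positive probability, because $w$ may alternate in sign on an arbitrarily fine grid.
Hence it is not almost surely constant.
\end{proof}

\section{Discussion and Future Research}

Started from equal payoffs, the games on the complete graph and on $K_{n,n}$ share
one mean-field equation but end very differently. On the complete graph, every agent
forms a class alone. On $K_{n,n}$, almost all agents belong to classes of macroscopic
size, and the layout of these classes is random. By \eqref{p3}, contests after
rescaled time $s$ contribute only $O(s^{-2})$ to the variance of $w(\xi)$. In this
sense, the layout is decided by the first few contests of each agent.

After a finite time, garbage moves only from higher classes to lower ones, so in the
limit it is held by the lowest class. That class need not be a single agent. Indeed,
apply the proof of Lemma~\ref{fix} to the orientation from $B$ to $A$. It shows that,
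with positive probability, $B$ wins every contest, and then no member of $A$ ever
sheds garbage. Thus, for $n\ge2$ and positive initial loads, the almost sure
concentration asserted in \cite[Theorem 5]{Li} fails on $K_{n,n}$. Our proofs do not
use that statement.

Our estimates hold inside the fan and do not cover its edges. We have not proved that
$w$ has finitely many zeros on all of $(-1,1)$, nor that the lowest class has size of
order $n$. We conjecture both, and an analysis of the edges should also show how
unevenly that class shares the garbage. It also remains open whether several classes
converge to the same point of $\cZ$. Finally, it would be interesting to treat three
or more communities, where several unstable modes should compete.

\section{Statements and Declarations}

\subsection{Data Availability}
This work is theoretical and relies on no data or simulations.

\end{document}
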